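\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\hat}{\widehat}

\title{A short proof and a correction of the $\ell_\infty$ error bound for L-2 regularized maximum likelihood in the $\beta$-model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Shao, Zhang, Wang, Zhang, Luo and Yan bounds the $\ell_\infty$ error of the $\ell_2$-penalized MLE in the $\beta$-model by an explicit rate $\Gamma$, provided that $\Gamma$ times a heterogeneity ratio is at most $1/20$.
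We give a short proof of a corrected form of this theorem, assuming only $\Gamma\le 1/20$.
The proof multiplies the estimating equations by three test vectors. It uses no matrix inversion, iteration or fixed-point theorem.
The original rate is recovered whenever the largest degree variance is at least of order $\log n$, the penalty is bounded, or the penalty is at least $\log^{3/2}n$.
Outside these regimes the original statement can be false.
We determine exactly the parameter families on which it holds, and our proof covers all of them.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the $\beta$-model \citep{cds}, each of $n\ge2$ nodes carries a real parameter $\beta_i^*$, and the edges of an undirected graph without loops are drawn independently according to
\begin{equation}
\pr(A_{i,j}=1)=\sigma(\beta_i^*+\beta_j^*),\qquad \sigma(x)=\frac{e^x}{1+e^x},\qquad 1\le i<j\le n.
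\label{eq:model}
\end{equation}
With $A_{j,i}=A_{i,j}$, the data enter the negative log-likelihood only through the degrees $d_i=\sum_{j\ne i}A_{i,j}$:
\[
{\cal L}(\beta)=\sum_{i<j}\log\big(1+e^{\beta_i+\beta_j}\big)-\sum_i\beta_id_i .
\]

\citet{cds} proved uniform consistency of the maximum likelihood estimator (MLE) for bounded parameters, and \citet{rinaldo} characterized its existence.
Sparse networks have been approached through structured parameters \citep{ckl}, an $\ell_2$ penalty \citep{shao}, and cycle counts \citep{feng}.
This paper concerns the $\ell_2$ penalty.

\subsection{Error bounds for the regularized $\beta$-model}
\label{sec:background}

For $\lambda>0$, the estimator $\hat\beta_\lambda$ of \citet{shao} minimizes
\[
{\cal L}_\lambda(\beta)={\cal L}(\beta)+\frac\lambda2\|\beta-\bar\beta\one\|_2^2,
\]
where $\bar\beta$ is the average of the entries of $\beta$ and $\one$ is the all-one vector. Put
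\[
a=n\min_{i<j}\var(A_{i,j}),\qquad
D=\frac n{n-1}\max_i\var(d_i),\qquad
h=\|\beta^*-\bar\beta^*\one\|_\infty .
\]
Then $0<a\le D\le n/4$. In the notation of \citet{shao}, $a=b_n^{-1}n$ and $D=q_n^{-1}n$.
With $L=\log n$, their error rate is
\begin{equation}
\Gamma=\frac{N}{a+\lambda},\qquad\text{where}\quad
N=\sqrt{DL}+\lambda\Big(h+\frac{\sqrt L}{a}\Big).
\label{eq:Gamma}
\end{equation}
Their Theorem 1 takes $\beta^*\in[a_1^*\log n-M^*,a_2^*\log n+M^*]^n$ for fixed $a_1^*,a_2^*,M^*$, assumes $(D/a)\Gamma\le1/20$, and asserts that
\begin{equation}
\pr\big\{\|\hat\beta_\lambda-\beta^*\|_\infty\le C_1\Gamma\big\}\ge1-n^{-C_2}
\label{eq:target}
\end{equation}
for some constants $C_1,C_2>0$.

There are three established routes to bounds of this kind without a penalty.
\citet{cds} show that a fixed-point iteration converges geometrically.
\citet{ylz} and \citet{yan} verify Kantorovich-type conditions for Newton's method in related models, which requires control of the inverse Hessian.
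The closest route to ours is that of \citet{hlw} and \citet{hw}.
They average the Hessian along the segment from the truth to the estimate, and apply an $\ell_\infty$ bound for inverses of symmetric, diagonally dominant matrices with positive entries.
That bound, with its sharp constant and equality case, occupies Sections 3--6 of \citet{hlw}.
It does not directly cover all $\lambda$, because the penalty subtracts $\lambda/n$ from each off-diagonal entry of the Hessian. At $\beta^*$, positivity is lost once $\lambda\ge a$.

\subsection{Our contributions}

Our first contribution is a short, self-contained proof.
Its core is Lemma \ref{lem:stability}, which bounds the solution $u$ of a penalized linear system by testing the system against a coordinate vector, against $u$, and against the signs of $u$.
The lemma holds for every $\lambda\ge0$ and needs no upper bound on the Hessian.
Applied to the estimation error, it gives a scalar inequality that can be solved at once, so the estimator never has to be localized.
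The only results we import are the inequalities of Bennett and Hoeffding.
The argument also removes the factor $D/a$ and the restriction on the range of $\beta^*$ from the assumptions.

Our second contribution is a correction.
As printed, \eqref{eq:target} is false for some very sparse networks with an intermediate penalty, because the largest degree fluctuation can be much larger than $\sqrt{D\log n}$.
Theorem \ref{thm:upper} accounts for this through a quantity $\Delta$, defined in Section \ref{sec:theory}, and Theorem \ref{thm:lower} shows that a correction is unavoidable.
Together they show that we obtain \eqref{eq:target} on every family of admissible parameters on which it is true.
Table \ref{tab:comparison} summarizes the differences.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
\toprule
 & \citet{shao} & This paper & Discussed in\\
\midrule
Range of $\beta^*$ & $O(\log n)$ & Not assumed & Section \ref{sec:upper}\\
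Main assumption & $(D/a)\Gamma\le1/20$ & $\Gamma\le1/20$ & Section \ref{sec:upper}\\
Bound if $D\ge100\log n$ & $C_1\Gamma$ & $10\Gamma$ & Section \ref{sec:upper}\\
Bound if $D<100\log n$ & $C_1\Gamma$ (can fail) & $10\Gamma\max\{1,\Delta/N\}$ & Section \ref{sec:lower}\\
Failure probability & $n^{-C_2}$ & $4/n$ & Section \ref{sec:upper}\\
\bottomrule
\end{tabular}
\caption{The original statement and the one proved here.}
\label{tab:comparison}
\end{table}

Several ingredients are borrowed.
The averaged Hessian is used as in \citet{hlw}.
Inspecting the largest coordinate is the classical argument of \citet{varah}, and testing an equation against the sign of its solution is standard for elliptic equations \citep{brezis}.
Our bound on the change in logistic curvature is the self-concordance idea of \citet{bach}.
Related devices appear in two recent papers: \citet{vw} use sign patterns to prove existence of the unpenalized MLE, and \citet{ym} use level sets of the error in the Bradley--Terry--Luce model.
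The version of \citet{shao} available to us states Theorem 1 without its proof, so our comparison of methods is with the routes in Section \ref{sec:background}.

\subsection{Notation}

For $x\in\mathbb R^n$, write $\bar x=n^{-1}\sum_ix_i$. Let $e_i$ be the $i$th coordinate vector.
Set $\theta_{i,j}=\beta_i^*+\beta_j^*$, $p_{i,j}=\sigma(\theta_{i,j})$, $v_{i,j}=\sigma'(\theta_{i,j})=p_{i,j}(1-p_{i,j})$ and $\xi_i=d_i-\ep[d_i]$.
An event involving $\hat\beta_\lambda$ is understood to include its existence.
The functions $\log\sigma$ and $\log\sigma'$ are $1$-Lipschitz, since their derivatives are $1-\sigma$ and $1-2\sigma$.

\section{L-2 regularization and stability of the estimating equations}
\label{sec:method}

Setting the gradient of ${\cal L}_\lambda$ to zero gives
\begin{equation}
\sum_{j\ne i}\sigma(\beta_i+\beta_j)+\lambda(\beta_i-\bar\beta)=d_i,\qquad1\le i\le n.
\label{eq:score}
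\end{equation}
We need two deterministic facts, both proved in Appendix \ref{app:upper}.
The first is a version of Lemma 1 of \citet{shao}.

\begin{lemma}
\label{lem:existence}
Let $n\ge3$ and $\lambda>0$. If the graph is neither empty nor complete, then ${\cal L}_\lambda$ has a unique minimizer $\hat\beta_\lambda$, and it solves \eqref{eq:score}.
\end{lemma}

The second concerns the linear form of \eqref{eq:score}.

\begin{lemma}
\label{lem:stability}
Let $n\ge3$, $\lambda\ge0$, and $w_{i,j}=w_{j,i}\ge w>0$ for $i\ne j$. If $u,g\in\mathbb R^n$ satisfy
\begin{equation}
\sum_{j\ne i}w_{i,j}(u_i+u_j)+\lambda(u_i-\bar u)=g_i,\qquad1\le i\le n,
\label{eq:linear}
\end{equation}
then
\[
\|u\|_\infty\le\frac{2\|g\|_\infty}{(n-2)w+\lambda}+\frac{|\bar g|}{2(n-1)w}.
\]
\end{lemma}

The second term does not improve with $\lambda$, because the penalty does not act in the direction $\one$.
It involves only the average of $g$, and it accounts for the term $\sqrt L/a$ in \eqref{eq:Gamma}.

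\section{Theory}
\label{sec:theory}

\subsection{Finite-sample error bounds}
\label{sec:upper}

To vary the confidence level, we allow any $L\ge\log n$ in \eqref{eq:Gamma}.
The following quantity measures the largest degree fluctuation.

\begin{defi}
Let $\Delta$ be the unique positive solution of $\Delta\log(1+\Delta/D)=4L$.
\end{defi}

The inequality $\log(1+x)\ge2x/(2+x)$ for $x\ge0$ gives $\Delta^2\le4DL+2L\Delta$, and hence
\begin{equation}
\Delta\le2\sqrt{DL}+2L.
\label{eq:Delta}
\end{equation}

\begin{theorem}
\label{thm:upper}
Consider the model \eqref{eq:model} with any $\beta^*\in\mathbb R^n$. Let $\lambda>0$ and $L\ge\log n$, and suppose $\Gamma\le1/20$.
With probability at least $1-4e^{-L}$, the estimator $\hat\beta_\lambda$ exists, is unique, and satisfies
\[
\|\hat\beta_\lambda-\beta^*\|_\infty\le
\begin{cases}
10\Gamma,&\text{if }D\ge100L,\\
10\Gamma\max\{1,\Delta/N\},&\text{if }D<100L.
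\end{cases}
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. It begins by noting that $\Gamma\le1/20$ forces $a\ge1$ and $n\ge100$.
In the rest of this section, $L=\log n$ unless stated otherwise.

\smallskip
\noindent{\bf Interpreting the assumption.}
Since $D/a\ge1$, our assumption follows from that of \citet{shao}, and it can be much weaker.
Their two-level example has $a\asymp n^{1-\gamma}$, $D\asymp n^{1+\alpha-\gamma}$, $h=O(\log n)$ and $\lambda=O(1)$.
There the original assumption amounts to $\gamma+3\alpha<1$, while ours holds for large $n$ if $\gamma+\alpha<1$.

\smallskip
\noindent{\bf Interpreting the rate.}
Theorem \ref{thm:upper} gives \eqref{eq:target} whenever $\Delta=O(N)$.
By \eqref{eq:Delta}, it suffices that $N\gtrsim L$. Under $\Gamma\le1/20$, this holds in each of the following cases.
\begin{itemize}
\item $D\gtrsim\log n$, with any $\lambda>0$. Here $N\ge\sqrt{DL}\gtrsim L$.
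\item $\lambda\le Ca$ for a constant $C$, which includes $\lambda=O(1)$. Here $\sqrt{DL}\le N\le(1+C)D/20$, so $D\ge400L/(1+C)^2$. In particular, $\lambda\le a$ gives the bound $10\Gamma$.
\item $\lambda\ge\log^{3/2}n$. Either $D\ge L$, or $a\le L$ and $N\ge\lambda\sqrt L/a\ge L$.
\end{itemize}
These cases contain both tuning regimes that \citet{shao} discuss after their theorem, $\lambda=O(1)$ and $\lambda\gg n$.

\smallskip
\noindent{\bf Other confidence levels.}
Replacing $\log n$ by $L=K\log n$, with $K\ge1$, multiplies $\Gamma$ by at most $\sqrt K$ and $\Delta$ by at most $K$.
Thus if $\Gamma\to0$ and $\Delta=O(N)$, then \eqref{eq:target} holds for every $C_2$ and all large $n$, with $C_1$ depending on $C_2$ and on the bound for $\Delta/N$.

At the fixed threshold $1/20$, an arbitrary $C_2$ is impossible.
Take $\lambda=1$ and equal negative $\beta_i^*$ with $a=D=400\log n$, so that $\Gamma\le1/20$.
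Node $1$ is isolated with probability $n^{-400+o(1)}$.
On that event, \eqref{eq:score} forces $M=\|\hat\beta_\lambda-\beta^*\|_\infty$ to satisfy $2M\ge e^{-2M}\ep[d_1]$, so $M\to\infty$. This rules out $C_2>400$.

\subsection{Lower bounds}
\label{sec:lower}

We now show that the condition $\Delta=O(N)$ is necessary. The proof is in Appendix \ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Let $L=\log n$. Along any sequence of triples $(n,\beta^*,\lambda)$ with $\lambda>0$, $\Gamma\le1/20$ and $\Delta/N\to\infty$, we have $n\to\infty$ and, for every fixed $C>0$,
\[
\pr\big\{\|\hat\beta_\lambda-\beta^*\|_\infty\le C\Gamma\big\}\to0.
\]
\end{theorem}

\noindent{\bf A counterexample to the original statement.}
Take $\lambda=L=\log n$ and equal negative $\beta_i^*$ with $a=D=L^{3/4}$.
For large $n$, we have $\beta^*\in[-\log n,0]^n$, $h=0$ and
\[
N=L^{7/8}+L^{3/4},\qquad (D/a)\Gamma=\Gamma\sim L^{-1/8}.
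\]
So the assumptions of \citet{shao} hold for large $n$, even with $1/20$ replaced by a smaller constant.
However, \eqref{eq:Delta} gives $\Delta\le4L$, so $\Delta\ge4L/\log(1+4L)$ by definition.
Hence $\Delta/N\to\infty$, and \eqref{eq:target} fails for all $C_1,C_2>0$.

\smallskip
Since $4/n\le n^{-1/2}$ for $n\ge100$, Theorems \ref{thm:upper} and \ref{thm:lower} immediately give the exact range of validity of \eqref{eq:target}.

\begin{corollary}
\label{cor:exact}
Let $L=\log n$, and let ${\cal F}$ be any family of triples $(n,\beta^*,\lambda)$ with $\lambda>0$ and $\Gamma\le1/20$.
There exist $C_1,C_2>0$ such that \eqref{eq:target} holds throughout ${\cal F}$ if and only if $K=\sup_{\cal F}\Delta/N$ is finite.
In that case, one can take $C_1=10\max\{1,K\}$ and $C_2=1/2$.
\end{corollary}

\section{Discussion}

The factor $D/a$ disappears from the assumption because Lemma \ref{lem:stability} uses only the smallest edge weight. The quantity $D$ enters through the concentration of the degrees alone.

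Theorem \ref{thm:lower} is a statement about the estimator $\hat\beta_\lambda$ and the rate $\Gamma$, and is not a minimax bound.
We do not claim that $\Gamma$ is sharp for heterogeneous networks.
We also have not examined the $\ell_2$ bounds or the limit theorems of \citet{shao}.

\appendix

\section{Appendix: Proof of the error bound}
\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:existence}]
Write ${\cal L}(\beta)=\sum_{i<j}\log\big(1+e^{(1-2A_{i,j})(\beta_i+\beta_j)}\big)$, a sum of positive terms.
On a sublevel set of ${\cal L}_\lambda$, the penalty bounds $\beta-\bar\beta\one$. The term of an edge then bounds $\bar\beta$ from below, and the term of a non-edge bounds it from above.
So a minimizer exists, and the gradient vanishes there.
For $n\ge3$ the sums $\beta_i+\beta_j$ determine $\beta$, so ${\cal L}_\lambda$ is strictly convex and the minimizer is unique.
\end{proof}

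\begin{proof}[Proof of Lemma \ref{lem:stability}]
Put $M=\|u\|_\infty$, $G=\|g\|_\infty$, $\mu=(n-2)w+\lambda$ and $\kappa=nw-\lambda$.
We may assume $u\ne0$ and, after replacing $(u,g)$ by $(-u,-g)$ if necessary, $\bar u\ge0$.

Let $z\in\mathbb R^n$ satisfy $(z_i+z_j)(u_i+u_j)\ge0$ for all $i\ne j$.
Multiply \eqref{eq:linear} by $z_i$, sum over $i$, and lower each $w_{i,j}$ to $w$.
Since $\sum_{i<j}(z_i+z_j)(u_i+u_j)=(n-2)z^Tu+n^2\bar z\bar u$, we get
\begin{equation}
z^Tg=\sum_{i<j}w_{i,j}(z_i+z_j)(u_i+u_j)+\lambda(z^Tu-n\bar z\bar u)
\ \ge\ \mu z^Tu+\kappa n\bar z\bar u.
\label{eq:test}
\end{equation}
Each of the three vectors below has the required sign property.

First take $z=\mathrm{sign}(u_i)e_i$, where $|u_i|=M$. This gives
\begin{equation}
\mu M\le G+|\kappa|\bar u.
\label{eq:max}
\end{equation}

If $\kappa\ge0$, take $z=u$ and put $r=\|u\|_2/\sqrt n$. Since $\kappa\le nw\le4\mu$,
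\[
Gr\ge\mu r^2+\kappa\bar u^2\ge2\sqrt{\mu\kappa}\,r\bar u\ge\kappa r\bar u.
\]
Thus $\kappa\bar u\le G$, and \eqref{eq:max} gives $M\le2G/\mu$.

If $\kappa<0$, take $z_i=1$ where $u_i\ge0$ and $z_i=-1$ elsewhere, and put $s=1-\bar z\ge0$.
Then $z^Tu\ge n\bar u$ and $z^Tg=n\bar g-\sum_i(1-z_i)g_i\le n(|\bar g|+sG)$. By \eqref{eq:test},
\[
|\bar g|+sG\ge(\mu+\kappa+s|\kappa|)\bar u,
\qquad\text{so}\qquad
\bar u\le\frac{|\bar g|}{\mu+\kappa}+\frac G{|\kappa|}.
\]
Insert this in \eqref{eq:max}, and use $|\kappa|\le\mu$ and $\mu+\kappa=2(n-1)w$.
\end{proof}

We use two classical inequalities. Let $S$ be a sum of $m$ independent Bernoulli variables with $\var(S)\le D$. For $t>0$,
\begin{equation}
\pr\{|S-\ep S|\ge t\}\le2e^{-(t/2)\log(1+t/D)},
\qquad
\pr\{|S-\ep S|\ge t\}\le2e^{-2t^2/m}.
\label{eq:tails}
\end{equation}
The first follows from the bound $2e^{-D\phi(t/D)}$ of \citet{bennett}, where $\phi(x)=(1+x)\log(1+x)-x\ge(x/2)\log(1+x)$.
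The second is due to \citet{hoeffding}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The rate $\Gamma$ is a weighted average of $\sqrt{DL}/a\ge\sqrt{L/a}$ and $h+\sqrt L/a$.
Both would exceed $1/20$ if $a<1$. Hence
\begin{equation}
a\ge1\qquad\text{and}\qquad\sqrt L/a\le\Gamma\le1/20.
\label{eq:basic}
\end{equation}
It follows that $n\ge4a\ge80\sqrt{\log n}$, so $n\ge100$.

\smallskip
\noindent{\bf Step 1: concentration.}
Apply the first bound in \eqref{eq:tails} to each degree with $t=\Delta$, and the second to the number of edges with $t=n\sqrt L/2$.
Outside an event of probability at most $2ne^{-2L}+2e^{-L}\le4e^{-L}$, we have
\[
\|\xi\|_\infty\le\Delta\qquad\text{and}\qquad|\bar\xi|\le\sqrt L.
\]
Assume these bounds from now on.
An empty or complete graph would have $|\bar\xi|\ge(n-1)\min v_{i,j}\ge a/2>\sqrt L$, so Lemma \ref{lem:existence} applies.

\smallskip
\noindent{\bf Step 2: an exact linear system.}
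Let $u=\hat\beta_\lambda-\beta^*$ and $M=\|u\|_\infty$. By \eqref{eq:score}, $u$ solves \eqref{eq:linear} with
\[
g_i=\xi_i-\lambda(\beta_i^*-\bar\beta^*),\qquad
w_{i,j}=\int_0^1\sigma'\big(\theta_{i,j}+t(u_i+u_j)\big)\,dt.
\]
Here $\|g\|_\infty\le\Delta+\lambda h$ and $\bar g=\bar\xi$.
Since $\log\sigma'$ is $1$-Lipschitz and $1-e^{-x}\ge x/(1+x)$ for $x\ge0$,
\[
w_{i,j}\ge\frac an\int_0^1e^{-2Mt}\,dt\ge\frac a{n(1+2M)}.
\]
Lemma \ref{lem:stability}, together with \eqref{eq:basic} and $n-2\ge0.98n$, now yields
\begin{equation}
M\le\frac{2(\Delta+\lambda h)}{\lambda+0.98a/(1+2M)}+\frac{(1+2M)\Gamma}{1.96}.
\label{eq:scalar}
\end{equation}

\smallskip
\noindent{\bf Step 3: solving for $M$.}
If $D\ge100L$, then $\Delta+\lambda h\le2.2N$ by \eqref{eq:Delta}.
The first denominator in \eqref{eq:scalar} is at least $0.98(a+\lambda)/(1+2M)$, so
\[
M\le\frac{4.4+0.5}{0.98}(1+2M)\Gamma=5(1+2M)\Gamma\le5\Gamma+M/2.
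\]
Hence $M\le10\Gamma$.

If $D<100L$, then $a\le D\le10\sqrt{DL}\le10N\le(a+\lambda)/2$, so
\begin{equation}
\lambda\ge(a+\lambda)/2.
\label{eq:large}
\end{equation}
Put $\Gamma'=\Gamma\max\{1,\Delta/N\}$.
The first term in \eqref{eq:scalar} is at most $4(\Delta+N)/(a+\lambda)\le8\Gamma'$, and the second is at most $\Gamma'+M/10$.
Hence $M\le10\Gamma'$.
\end{proof}

\section{Appendix: Proof of the lower bound}
\label{app:lower}

This appendix is not used in the proof of Theorem \ref{thm:upper}.
Step 2 below is a standard estimate for the maximum degree of a sparse random graph; see \citet{bollobas}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By \eqref{eq:Delta}, $\Delta/N\le2+2\sqrt{L/D}$, so $D=o(L)$.
Since $D\ge1$ by \eqref{eq:basic}, we have $n\to\infty$.
Far enough along the sequence, $D\le L$, and therefore
\[
1\le D\le N=o(\Delta),\qquad\Delta\le4L.
\]

\smallskip
\noindent{\bf Step 1: the graph is nearly homogeneous.}
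By \eqref{eq:large}, $h\le N/\lambda\le2\Gamma\le0.1$.
So all $\theta_{i,j}$ lie in an interval of length $0.4$, and any two $v_{i,j}$ differ by a factor of at most $e^{0.4}<2$.
As $D/n$ is an average of some of the $v_{i,j}$, they all lie in $[D/(2n),2D/n]$.
In particular they tend to zero uniformly, so the $\theta_{i,j}$ eventually share one sign.

Complementing the graph changes the signs of $\beta^*$ and $\hat\beta_\lambda$ and preserves $a,D,h$. We may therefore assume that all $\theta_{i,j}$ are negative.
Then $v_{i,j}\le p_{i,j}\le2v_{i,j}$, so
\[
p_{i,j}\ge p:=D/(2n)\qquad\text{and}\qquad\ep[d_i]\le2D.
\]

\smallskip
\noindent{\bf Step 2: some degree is of order $\Delta$.}
Let $m=\lceil n/2\rceil$ and $k=\lfloor\Delta/8\rfloor$, so that eventually $1\le k\le m$.
The counts $\sum_{j\le m}A_{i,j}$ for $i>m$ are independent, and each stochastically dominates a Binomial$(m,p)$ variable.
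Each is therefore at least $k$ with probability at least
\[
\binom mkp^k(1-p)^m\ge\Big(\frac D{4k}\Big)^ke^{-D}
\ge(1+\Delta/D)^{-\Delta/8}e^{-D}=e^{-L/2-D}=n^{-1/2-o(1)}.
\]
There are $\lfloor n/2\rfloor$ counts, so $\pr\{\max_id_i\ge k\}\to1$.

\smallskip
\noindent{\bf Step 3: an accurate estimate excludes such a degree.}
Suppose $M=\|\hat\beta_\lambda-\beta^*\|_\infty\le C\Gamma$.
Since $\log\sigma$ is $1$-Lipschitz and each of $D$, $\lambda h$, $\lambda\Gamma$ is at most $N$, equation \eqref{eq:score} gives, for every $i$,
\[
d_i\le e^{2M}\ep[d_i]+\lambda(h+2M)\le(2e^{C/10}+1+2C)N=o(\Delta).
\]
By Step 2, this has probability tending to zero.
\end{proof}

\end{document}
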